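# Selection Among General Exponential Models With the Gaussian Penalty Constants, Under an Entropy Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study penalized maximum-likelihood density estimation over a finite collection of exponential models with unconstrained parameters. We assume that the density is positive with finite entropy, and that the collection satisfies a uniform entropy condition. We prove that the penalties of Gaussian model selection are then valid with the same constants. They give an oracle inequality for the Kullback–Leibler loss outside an event of probability $n^{-3}$. The condition holds for all subsets of at most $k$ out of $N$ uniformly bounded functions, provided that a restricted eigenvalue stays away from zero and $k\log N\log^2 n=o(n)$. Thus $N$ may far exceed $n$, and $k$ may far exceed $\sqrt n$. If also $N/k\to\infty$, the penalty $(1+\alpha)D\log(N/D)/n$ for $D$ parameters suffices for every $\alpha>0$, and its constant cannot be lowered in general. For collections with subexponentially many models per dimension and an oracle risk much larger than $1/n$, we prove that Akaike's criterion is asymptotically efficient. If in addition the largest model is nearly unbiased and overfits, half of Akaike's penalty is minimal.**

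***Index Terms*—Akaike's information criterion, exponential families, Ising models, Kullback–Leibler information, minimal penalty, model selection, sparsity.**

## I. INTRODUCTION

We observe independent variables $X_1,\ldots,X_n$ with law $P=s\cdot\mu$ on a probability space $(\mathbb X,\mu)$. To estimate $s$, we fit several exponential models by maximum likelihood and let the data choose one of them. We ask how much the likelihood must be penalized for this choice to be a good one.

For a single model of growing dimension $D$, Barron and Sheu [1] bounded the Kullback–Leibler loss by a multiple of the approximation error plus $D/n$. For trigonometric and spline families they require $D^2/n\to0$. Portnoy [2] and Spokoiny [3] reach larger dimensions under bounds on higher moments, or on higher derivatives of the expected log likelihood, that are uniform over directions.

For a collection of models, the benchmark is the Gaussian theory of Birgé and Massart [4], [5]. Suppose that model $m$ has dimension $D_m$, and that the weights $x_m$ make $\sum_m e^{-x_m}$ bounded. Then an oracle inequality holds when the penalty added to the normalized negative log likelihood satisfies

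$$\mathrm{pen}(m)\ge \frac cn\left(\sqrt{D_m}+\sqrt{2x_m}\right)^2,\qquad c>\frac12 . \tag{1}$$

For small collections, $D_m/(2n)$ is the minimal penalty, and twice this amount, which is Akaike's penalty [6], is optimal. This is the slope heuristics, surveyed in [7].

For the likelihood of a density, results of this precision have relied on models built on partitions. Saumard [8] and Saumard and Navarro [9] obtained sharp oracle inequalities for histograms. Castellan [10], whose work is our starting point, treated piecewise polynomial log densities. She bounded the Hellinger risk on the event where the selected estimator stays above a threshold, with $x_m$ multiplied by $1+1/c$ in (1). Yang and Barron [11] cover general exponential models, but they bound the log densities in advance and use much larger penalties. The $\rho$-estimators of Baraud and Birgé [12] need no such bound, but they replace the likelihood by another criterion, and their penalties are also much larger. For sparse generalized linear regression, see [13].

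We show that the Gaussian constants hold for general exponential models, in Kullback–Leibler loss, under one entropy condition. The condition allows best-subset selection from a dictionary much larger than the sample, with subsets whose size is within logarithmic factors of $n$.

In this range the ratio of an estimator to its target need not be bounded, so the uniform control used in [1] and [10] is unavailable. We instead split each log-likelihood ratio at a small level and measure it by a Huber functional. We prove that the large values contribute negligibly to the empirical process, for all models at once. The small values then concentrate with the Gaussian constants. The first step adapts level-set and entropy arguments from the theory of embeddings and restricted isometries [14]–[17], together with the margin symmetrization of [18]. The second uses Bousquet's inequality [19], as in [10].

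## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Exponential Models

Throughout, $n\ge8$, $s>0$, and $\int s\log s\,d\mu<\infty$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(P)$, $P_n$ for the empirical measure, and $\nu_n=P_n-P$.

Let $\{V_m,\ m\in\mathfrak M\}$ be a finite collection of finite-dimensional linear spaces of bounded measurable functions. Each $V_m$ contains the constants, and none of its nonzero elements vanishes almost everywhere. The model $\mathcal E_m$ consists of the densities whose logarithm lies in $V_m$. Its dimension is $D_m=\dim V_m-1$.

### B. Maximum-Likelihood Estimators

Put $\gamma_n(t)=-P_n(\log t)$, and let $\hat s_m$ minimize $\gamma_n$ over $\mathcal E_m$. Given a penalty, let $\hat m$ minimize

$$\mathrm{crit}(m)=\gamma_n(\hat s_m)+\mathrm{pen}(m),$$

and put $\tilde s=\hat s_{\hat m}$. If some $\hat s_m$ does not exist, we put $\tilde s=1$.

### C. Kullback–Leibler Information

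Let $\phi(u)=e^u-1-u$. For a positive density $t$,

$$K(s,t)=P\log(s/t)=P\phi(\log(t/s)).$$

The squared Hellinger distance $h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2d\mu$ is at most $\min\{1,K(s,t)/2\}$.

Since $\phi(u)\ge|u|-1$, the strictly convex function $f\mapsto P\phi(f-\log s)$ has a unique minimizer $\log\bar s_m$ on $V_m$. Differentiation gives $\int\bar s_mf\,d\mu=Pf$ for $f\in V_m$. Thus $\bar s_m$ is a density, namely the information projection of $s$. Set

$$\beta_m=K(s,\bar s_m),\qquad R_m=\beta_m+\frac{D_m}{2n},\qquad \Phi_m(f)=\int\bar s_m\,\phi(f)\,d\mu .$$

With $b_m=\log(\bar s_m/s)$, we have

$$P\phi(b_m+f)=\beta_m+\Phi_m(f),\qquad f\in V_m. \tag{2}$$

Maximizing the likelihood amounts to maximizing over $V_m$ the function

$$J_m(f)=P_nf-\int\bar s_m(e^f-1)\,d\mu=\nu_n(f)-\Phi_m(f).$$

When it exists, the maximizer is $\hat f_m=\log(\hat s_m/\bar s_m)$, and

$$K(s,\hat s_m)=\beta_m+\Phi_m(\hat f_m),\qquad \gamma_n(\hat s_m)=\gamma_n(\bar s_m)-J_m(\hat f_m). \tag{3}$$

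### D. The Main Theorems

Define

$$\mathcal C=\bigcup_{m,m'}(V_m+V_{m'}),\qquad \mathcal B=\{f\in\mathcal C+\mathcal C:\ \|f\|\le1\},\qquad q=\log n .$$

Our assumption involves a number $\kappa\ge1$.

**(A):** For every probability $Q$ on $\mathbb X$ and every $t>0$, the set $\mathcal B$ can be covered by at most $\exp(\kappa/t^2)$ balls of radius $t$ in $\mathbb L_q(Q)$.

If $Q$ is a point mass and $t=2\sqrt\kappa$, one ball suffices. As $\mathcal B$ is symmetric, (A) therefore implies

$$\|f\|_\infty\le2\sqrt\kappa\,\|f\|,\qquad f\in\mathcal C . \tag{4}$$

Fix weights $x_m\ge0$ and a number $\Sigma$ with $\sum_me^{-x_m}\le\Sigma$. All the results below are proved in Section III.

*Theorem 2.1:* For every $c>1/2$ there are positive constants $\delta$ and $C$, depending only on $c$, with the following property. Assume (A) with $\kappa\log n\le\delta n$, and let the penalty satisfy (1). Then there is an event $\Omega$ of probability at least $1-n^{-3}$ on which all the $\hat s_m$ exist, and

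$$\boldsymbol E\left[K(s,\tilde s)\mathbb 1_\Omega\right]\le C\left(\min_m\{\beta_m+\mathrm{pen}(m)\}+\frac{1+\Sigma}n\right). \tag{5}$$

The right side also bounds $\boldsymbol E[h^2(s,\tilde s)]$.

The next theorem establishes the two approximations behind Akaike's criterion, simultaneously for all models.

*Theorem 2.2:* For every $\alpha\in(0,1)$ there are positive constants $\delta$ and $C$, depending only on $\alpha$, with the following property. Assume (A) with $\kappa\log n\le\delta n$. There is a random variable $\Gamma$, not depending on $m$, such that for every $\zeta>0$, with probability at least $1-n^{-3}-4\Sigma e^{-\zeta}$, all the $\hat s_m$ exist and

$$\left|K(s,\hat s_m)-\beta_m-\frac{D_m}{2n}\right|\le\alpha R_m+C\,\frac{x_m+\zeta+1}n, \tag{6}$$

$$\left|\gamma_n(\hat s_m)-\Gamma-\beta_m+\frac{D_m}{2n}\right|\le\alpha R_m+C\,\frac{x_m+\zeta+1}n. \tag{7}$$

*Remark 1:* No bound is imposed on $\log s$, $\log\bar s_m$, or $\log\hat s_m$, and every model may be misspecified. Assumption (A) does depend on $P$, through the norm defining $\mathcal B$.

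*Remark 2:* The penalty of [10] is $c(\sqrt{D_m}+\sqrt{2(1+1/c)x_m})^2/n$. When $x_m/D_m$ is large and $c$ is close to $1/2$, it is about three times (1).

*Remark 3:* An exceptional event is natural here, because the estimators may fail to exist. For a histogram with $k$ equiprobable cells, existence with high probability already requires $n$ to be at least of order $k\log k$. We do not claim that the powers of the logarithms in our conditions are optimal.

### E. Applications

We first give two sufficient conditions for (A).

*Proposition 2.1:*

i) Suppose that all the $V_m$ lie in a finite-dimensional space on which $\|f\|_\infty^2\le\Lambda\|f\|^2$. Then (A) holds with $\kappa=C\Lambda\log n$, where $C$ is absolute.

ii) Let $\varphi_1,\ldots,\varphi_N$ be bounded by $1$. Let $\mathfrak M$ consist of the subsets of $\{1,\ldots,N\}$ of size at most $k$, where $k\ge1$, and let $V_m=\operatorname{span}\{1,\varphi_j:j\in m\}$. Suppose that, for some $\rho>0$,

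$$\operatorname{Var}_P\Big(\sum_j\theta_j\varphi_j\Big)\ge\rho\sum_j\theta_j^2\quad\text{whenever at most $4k$ of the $\theta_j$ are nonzero.} \tag{8}$$

Then (A) holds with $\kappa=125\,k\rho^{-1}\log(2N+2)\log n$.

Part i) applies to piecewise polynomials of degree at most $r$ with breakpoints on a regular grid of $N$ cells in $[0,1]$. If $s\ge\rho$, one can take $\Lambda=(r+1)^2N/\rho$. This is the irregular case of [10]. At the price of one more logarithm in the condition on the grid, Theorem 2.1 lowers the penalty and removes the threshold on $\tilde s$. The family of all regular partitions, also treated in [10], has no small common grid and is not covered by this example.

In the asymptotic statements below, $s$ and the collection may depend on $n$.

*1) Small Collections:*

*Corollary 2.1:* Assume (A) with $\kappa\log n=o(n)$, and suppose that $n\min_mR_m\to\infty$. Suppose also that there are at most $e^{\ell(D)}$ models of dimension $D$, where $\ell\ge0$ does not depend on $n$ and $\ell(D)=o(D)$. Let $\mathrm{pen}(m)=cD_m/n$ with $c\ge0$ fixed.

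a) If $c>1/2$, then $D_{\hat m}=O_P(n\min_mR_m)$ and

$$\frac{K(s,\tilde s)}{\min_mK(s,\hat s_m)}\le\max\left\{2c-1,\frac1{2c-1}\right\}+o_P(1).$$

In particular, this ratio tends to $1$ in probability for Akaike's choice $c=1$.

b) Let $c<1/2$, and suppose that some model of the largest dimension $D^+$ has $\beta_m=o(D^+/n)$. Then $D_{\hat m}/D^+\to1$ and $2nK(s,\tilde s)/D^+\to1$ in probability.

When such a largest model exists and $\min_mR_m=o(D^+/n)$, the selected dimension therefore jumps at $c=1/2$, and doubling this value gives an efficient criterion.

As an example, take the nested models generated by any fixed uniformly bounded orthonormal system of $\mathbb L_2(\mu)$ that starts with $1$, up to a dimension $o(n/\log^2n)$. Akaike's criterion is then efficient for every fixed $s$ of finite entropy that is bounded away from zero and belongs to none of the models. No smoothness is needed.

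*2) Sparse Selection:* In the setting of Proposition 2.1 ii), take $x_m=D_m\log(2eN/D_m)$, with $x_\emptyset=0$. Then $\Sigma=2$ is admissible, and (1) is met by

$$\mathrm{pen}(m)=c\,\frac{D_m}n\left(1+\sqrt{2\log(2eN/D_m)}\right)^2 . \tag{9}$$

For $c>1/2$, inequality (5) holds as soon as

$$k\log(2N+2)\log^2n\le\delta\rho n/125 .$$

If $N/k\to\infty$, the penalty $(1+\alpha)D_m\log(N/D_m)/n$ with fixed $\alpha>0$ eventually satisfies (1). The threshold $c=1/2$ cannot be lowered.

*Proposition 2.2:* Let $\mu$ be uniform on $\{-1,1\}^N$, let $s=1$, and let $\varphi_j(z)=z_j$, so that (8) holds with $\rho=1$. Suppose that $N/k\to\infty$ and $k\log N\log^2n=o(n)$. With the penalty (9) and $0\le c<1/2$,

$$K(s,\tilde s)\ge(1-2c-o_P(1))\,\frac{k\log(N/k)}n,$$

although the right side of (5) is $O(1/n)$.

This example also shows why uniform norms must be avoided. Here $\min\hat s_m=\prod_{j\in m}(1-|P_n\varphi_j|)$, which tends to zero in probability when $D_m/\sqrt n\to\infty$.

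*3) Ising Models:* Condition (8) holds if $s\ge\rho$ and $1,\varphi_1,\ldots,\varphi_N$ are orthonormal under $\mu$. It can also hold when $s$ is exponentially small in places.

*Proposition 2.3:* Let $P$ be a positive Markov random field on $\{-1,1\}^p$ whose graph has degrees at most $\Delta$. Suppose that each spin, given all the others, takes each value with probability at least $\gamma$. Then the functions $z_iz_j$, $i<j$, satisfy (8) for every $k$, with $\rho=2\gamma^4/(\Delta+1)^2$.

For fixed $\Delta$ and $\gamma$, we may thus select among all zero-field Ising models with at most $k$ edges, for $k$ up to a small multiple of $n/(\log p\log^2n)$. The candidates have unrestricted degrees and couplings, and no high-temperature condition is imposed on $P$. If $P$ is itself such a model with $1\le D\le k$ edges, the bound (5) is of order $D\log(ep^2/D)/n$. For comparison, Devroye, Mehrabian, and Reddad [20] use a minimum-distance estimator to bound the total variation risk, without assumptions on the degrees or couplings.

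## III. PROOF OF THE MAIN RESULTS

### A. Control of the Empirical Process

Fix $\varepsilon>0$ below a sufficiently small absolute constant, and put $\tau=\varepsilon^3$. The letter $C$ denotes absolute constants. We assume (A) with $\kappa\log n\le\delta n$, where $\delta$ is sufficiently small in terms of $\varepsilon$. In particular, $4\kappa\le n$ and $1/n\le\varepsilon$. Suprema are taken over countable dense subsets, and the conclusions extend by continuity.

*1) The Huber Functional:* Let $[u]=\max\{-\tau,\min\{u,\tau\}\}$, and define

$$\chi(u)=[u]^2+2\tau|u-[u]|,\qquad H(f)=(P\chi(f))^{1/2}.$$

The function $\chi$ is even and convex, and $\sqrt\chi$ is increasing and concave on $[0,\infty)$. Hence $H^2$ is convex and $H$ satisfies the triangle inequality. Moreover,

$$\|[f]\|\le H(f)\le\|f\|,\qquad P|f-[f]|\le H(f)^2/(2\tau). \tag{10}$$

Comparing second derivatives gives $\chi\le2e^\tau\phi$, so

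$$H(\log(t/s))^2\le2e^\tau K(s,t). \tag{11}$$

Finally, $u^2\le\chi(u)\max\{1,|u|/\tau\}$. Together with (4), this gives

$$\|f\|_\infty\le\max\{\tau,\ 4\kappa H(f)^2/\tau\},\qquad f\in\mathcal C. \tag{12}$$

*2) The Event $\Omega$:* Let $\Omega$ be the event that

$$|\nu_n(f-[f])|\le5\tau H(f)^2\qquad\text{for all }f\in\mathcal C. \tag{13}$$

Lemma 1 in Appendix I shows that $\boldsymbol P(\Omega)\ge1-n^{-3}$.

On $\Omega$ we have $|\nu_n(f)|\le2\tau+5\tau H(f)^2$ for $f\in V_m$. Lemma 3 in Appendix III then gives

$$J_m(f)\le2\tau+C\tau\beta_m-(1-C\tau)\Phi_m(f).$$

Thus $J_m$ tends to $-\infty$ at infinity, and every $\hat s_m$ exists on $\Omega$.

*3) A Bound With the Gaussian Constants:* Let $Z=\sup_{g\in\mathcal G}P_ng$, where $\mathcal G$ is a countable class of $P$-centered functions containing $0$, with $\|g\|_\infty\le b$ and $Pg^2\le v$. The inequalities of Bousquet [19] and of Klein and Rio [21] state that each of $Z-\boldsymbol EZ$ and $\boldsymbol EZ-Z$ exceeds

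$$\sqrt{2(v+2b\boldsymbol EZ)x/n}+2bx/n$$

with probability at most $e^{-x}$. Consequently, each of the two bounds

$$\pm(Z-\boldsymbol EZ)\le\varepsilon\boldsymbol EZ+\sqrt{\frac{2vx}n}+\frac{3bx}{\varepsilon n} \tag{14}$$

holds with probability at least $1-e^{-x}$.

*Proposition 3.1:* Let $V\subset\mathcal C$ be a linear space containing the constants, with $\dim V\le D+1$ and $D\ge1$. For $x>0$, put $\omega=(\sqrt D+\sqrt{2x})/\sqrt n$. On $\Omega$, outside an event of probability at most $e^{-x}$,

$$\nu_n(f)\le\omega H(f)+C\varepsilon\left(H(f)^2+\omega^2\right)\qquad\text{for all }f\in V. \tag{15}$$

*Proof:* Put

$$w(f)=\omega H(f)+\varepsilon(H(f)^2+\omega^2),\qquad Z=\sup_{f\in V}\frac{\nu_n([f])}{w(f)} .$$

By (10), we can apply (14) with $v=\omega^{-2}$ and $b=2\varepsilon^2\omega^{-2}$.

Let $g$ and $\xi$ be as in Lemma 2 of Appendix II. On $\Omega$,

$$\nu_n([f])\le\|g\|H(f)+(\xi+5\tau)H(f)^2,$$

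so $Z\le\|g\|/\omega+(\xi+5\tau)/\varepsilon$. Outside $\Omega$, we use $Z\le b\le2\varepsilon^2n$. It follows that

$$\boldsymbol EZ\le\omega^{-1}\sqrt{D/n}+8\varepsilon^2 .$$

Since $x/n\le\omega^2/2$, inequality (14) gives, with probability at least $1-e^{-x}$,

$$Z\le\omega^{-1}\left(\sqrt{D/n}+\sqrt{2x/n}\right)+C\varepsilon=1+C\varepsilon .$$

Adding (13) proves (15). ∎

### B. Proof of Theorem 2.1

Let $m^*$ minimize $\beta_m+\mathrm{pen}(m)$. For each $m$, apply Proposition 3.1 to $V_m+\mathbb R\log\bar s_{m^*}$, with $D=D_m+1$ and $x=x_m+\zeta$. The exceptional events have total probability at most $\Sigma e^{-\zeta}$. We work on $\Omega$ outside them.

Write $K=K(s,\tilde s)$ and $f=\log(\tilde s/\bar s_{m^*})$. The definition of $\tilde s$ gives

$$K\le\beta_{m^*}+\mathrm{pen}(m^*)-\mathrm{pen}(\hat m)+\nu_n(f). \tag{16}$$

By (11) and the triangle inequality,

$$H(f)^2\le(2+C\varepsilon)K+C\beta_{m^*}/\varepsilon .$$

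By (1), the value of $\omega$ attached to $\hat m$ satisfies

$$\omega^2\le(1+\varepsilon)\frac{\mathrm{pen}(\hat m)}c+\frac{C(1+\zeta)}{\varepsilon n}.$$

Let $\lambda=\frac12+\frac1{4c}$, so that $\lambda<1$ and $2\lambda c>1$. Using $\omega H\le\lambda H^2/2+\omega^2/(2\lambda)$ in (15), we obtain

$$\nu_n(f)\le(\lambda+C\varepsilon)K+\frac{1+C\varepsilon}{2\lambda c}\,\mathrm{pen}(\hat m)+\frac C\varepsilon\left(\beta_{m^*}+\frac{1+\zeta}n\right).$$

Choose $\varepsilon$, depending only on $c$, so that the first two coefficients are less than $1$. Then (16) yields

$$K\le C(c)\left(\beta_{m^*}+\mathrm{pen}(m^*)+\frac{1+\zeta}n\right).$$

Integrating the tail bound over $\zeta$ proves (5). The Hellinger bound follows from $\boldsymbol E[h^2(s,\tilde s)]\le\frac12\boldsymbol E[K\mathbb 1_\Omega]+n^{-3}$. ∎

### C. Proof of Theorem 2.2

Fix $m$ and drop it from the notation. Put

$$x=x_m+\zeta,\qquad a=\frac Dn,\qquad r=\varepsilon(\beta+a)+\frac{x+1}{\varepsilon n}.$$

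We work on $\Omega$ and discard events of total probability at most $4e^{-x}$. Steps 1–3 are trivial when $D=0$.

*1) Upper Bound:* Lemma 3 gives

$$H(f)^2\le(2+C\varepsilon)\Phi(f)+Cr,\qquad f\in V. \tag{17}$$

Also, $\omega^2\le a+Cr$. By Proposition 3.1, outside an event of probability at most $e^{-x}$,

$$\nu_n(f)\le(\lambda+C\varepsilon)\Phi(f)+\frac a{2\lambda}+Cr\qquad\text{for all }f\in V,\ \lambda\in[1/2,2]. \tag{18}$$

*2) Lower Bound:* We claim that, outside a further event of probability at most $e^{-x}$,

$$J(\hat f)\ge a/2-Cr. \tag{19}$$

Since $J(\hat f)\ge0$, we may assume that $r/a$ is smaller than any chosen absolute constant. Consider

$$Z=\sup_{f\in V}\frac{\nu_n([f])}{a+2\Phi(f)}\ge0.$$

By (17), $H(f)^2\le C(a+2\Phi(f))$. Hence (14) applies with $v=C/a$ and $b=2\tau/a$.

Let $g$ be as in Lemma 2, and put $Y=a+2\Phi(g)$. As $\nu_n(g)=\|g\|^2$, we have $Z\ge(1-5\tau)\|g\|^2/Y$ on $\Omega$. The Cauchy–Schwarz inequality and Lemma 2 give

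$$\boldsymbol E\frac{\|g\|^2}Y\ge\frac{(\boldsymbol E\|g\|)^2}{\boldsymbol EY}\ge\frac{a-3/n}{2a+Cr}\ge\frac12-\frac{Cr}a .$$

Since $\|g\|^2/Y\le4\kappa n\le n^2$, the event $\Omega^c$ contributes at most $1/n\le r/a$ to this expectation. Thus $\boldsymbol EZ\ge1/2-Cr/a$.

We have $\sqrt{x/(an)}\le r/a$, so the lower deviation bound in (14) gives $Z\ge1/2-Cr/a$. By (13), some $f\in V$ then satisfies

$$\nu_n(f)\ge\left(\frac12-\frac{Cr}a\right)(a+2\Phi(f)).$$

In particular, $\nu_n(f)\ge\frac34\Phi(f)$, and (18) with $\lambda=1/2$ forces $\Phi(f)\le Ca$. The last display now gives $J(f)\ge a/2-Cr$, which proves (19).

*3) The Loss:* Since $J(\hat f)\ge0$, inequality (18) with $\lambda=1/2$ gives $\Phi(\hat f)\le C(a+r)$. Therefore, for all $\lambda\in[1/2,2]$,

$$\frac a2-Cr\le J(\hat f)\le(\lambda-1)\Phi(\hat f)+\frac a{2\lambda}+Cr .$$

Taking $\lambda=1$, and then $\lambda=1\pm\sqrt\varepsilon$, we obtain

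$$\left|J(\hat f)-\frac a2\right|\le Cr,\qquad\left|\Phi(\hat f)-\frac a2\right|\le\frac{Cr}{\sqrt\varepsilon}. \tag{20}$$

*4) The Empirical Bias:* Let $m_0$ be a model of smallest bias, and put $\Gamma=\gamma_n(\bar s_{m_0})-\beta_{m_0}$. For the deterministic function $f=\log(\bar s_m/\bar s_{m_0})\in\mathcal C$,

$$\gamma_n(\bar s_m)=\Gamma+\beta-\nu_n(f).$$

By (11), $H(f)^2\le C\beta$. Bernstein's inequality gives $|\nu_n([f])|\le H(f)\sqrt{2x/n}+\tau x/n$ with probability at least $1-2e^{-x}$. Together with (13), this yields $|\nu_n(f)|\le Cr$.

*5) Conclusion:* By (3), (20), and Step 4, the left sides of (6) and (7) are at most

$$C\sqrt\varepsilon\,R_m+C\varepsilon^{-3/2}(x+1)/n .$$

Choose $\varepsilon$ with $C\sqrt\varepsilon\le\alpha$, and sum the exceptional probabilities over $m$. ∎

### D. Proofs for the Applications

*1) Proposition 2.1:* For i), let $G$ be a standard Gaussian element of the common space, equipped with $\|\cdot\|$. The dual Sudakov inequality [22, Sec. 3.3] states that, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be covered by $\exp(C(\boldsymbol E\|G\|_*)^2/t^2)$ balls of $\|\cdot\|_*$-radius $t$. Each $G(z)$ has variance at most $\Lambda$, so $\boldsymbol E\|G\|_{\mathbb L_q(Q)}\le\sqrt{q\Lambda}$. This proves i).

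For ii) we use Maurey's sampling argument, as in [15]. Note that $\rho\le1$. If $f=\theta_0+\sum_{j\ge1}\theta_j\varphi_j\in\mathcal B$ is written with at most $4k$ dictionary elements, then

$$\sum_{j\ge1}|\theta_j|\le2\sqrt{k/\rho},\qquad |\theta_0|\le1+2\sqrt{k/\rho}.$$

Hence $f$ is a convex combination of the $2N+2$ functions $\pm A$ and $\pm A\varphi_j$, where $A=5\sqrt{k/\rho}$.

Draw $l$ of these functions independently according to this combination. By symmetrization and Khintchine's inequality, their average lies within $2A\sqrt{q/l}$ of $f$ in $\mathbb L_q(Q)$ for some outcome. If $t<A$, take $l=\lceil4qA^2/t^2\rceil\le5qA^2/t^2$. There are at most $(2N+2)^l$ such averages, which gives the stated $\kappa$. If $t\ge A$, one ball suffices. ∎

*2) Corollary 2.1:* Take $x_m=\ell(D_m)+2\log(D_m+1)$ and $\Sigma=2$. For every $\eta>0$, the difference $x_m-\eta D_m$ is bounded above uniformly in $m$ and $n$. Hence $\max_m(x_m+\zeta+1)/(nR_m)\to0$ for each fixed $\zeta$. Theorem 2.2 gives, uniformly in $m$,

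$$K(s,\hat s_m)=(1+o_P(1))R_m,\qquad \mathrm{crit}(m)-\Gamma=\beta_m+(2c-1)\frac{D_m}{2n}+o_P(1)R_m .$$

If $c>1/2$, the main term of the second expression lies between $\min\{1,2c-1\}R_m$ and $\max\{1,2c-1\}R_m$. This proves a).

If $c<1/2$, comparison with the largest model gives

$$(1-o_P(1))\beta_{\hat m}+(1-2c)\frac{D^+-D_{\hat m}}{2n}\le o_P(D^+/n),$$

which proves b). ∎

*3) Proposition 2.2:* Put $u_j=P_n\varphi_j$. With probability tending to one, all $|u_j|<1$, and then $\hat s_m(z)=\prod_{j\in m}(1+u_jz_j)$. Expanding the logarithms gives

$$K(s,\hat s_m)=\sum_{j\in m}\sum_{l\ge1}\frac{u_j^{2l}}{2l}\ \ge\ \sum_{j\in m}\sum_{l\ge1}\frac{u_j^{2l}}{2l(2l-1)}=-\gamma_n(\hat s_m)\ \ge\ \sum_{j\in m}\frac{u_j^2}2 .$$

Fix $\lambda\in(2c,1)$. By the moderate deviation principle [23, Theorem 3.7.1],

$$\boldsymbol P\{nu_j^2/2\ge\lambda\log(N/k)\}=(k/N)^{\lambda+o(1)}.$$

These $N$ events are independent, and their expected number is much larger than $k$. With probability tending to one, at least $k$ of them occur. The model formed by $k$ such indices has criterion at most $-(\lambda-2c-o(1))k\log(N/k)/n$. Since $K(s,\tilde s)\ge-\mathrm{crit}(\hat m)$, it remains to let $\lambda$ tend to $1$. ∎

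*4) Proposition 2.3:* Let $f=\sum_{i<j}\theta_{ij}z_iz_j$. Keep each vertex independently with probability $1/(\Delta+1)$. Let $I$ be the union of the components of the kept subgraph that have at most two vertices. A given pair lies in $I$ if both of its vertices are kept and none of their other neighbors is. This has probability at least $e^{-2}(\Delta+1)^{-2}$.

Condition on $I$ and on the spins outside $I$. The components of $I$ are then independent blocks. Each has density at least $4\gamma^2$ with respect to the uniform law. The variance of any function of one block is therefore at least $4\gamma^2$ times its variance under that law.

Consider the orthogonal (Hoeffding) decomposition of $f$ over the blocks. The term of two blocks $B,B'$ is bilinear in their centered spins, and its variance is at least $16\gamma^4\sum_{i\in B,j\in B'}\theta_{ij}^2$. The term of a single block $\{i,j\}$ is $\theta_{ij}z_iz_j$ plus an affine function, and its variance is at least $4\gamma^2\theta_{ij}^2\ge16\gamma^4\theta_{ij}^2$.

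The conditional variance of $f$ is thus at least $16\gamma^4\sum_{\{i,j\}\subset I}\theta_{ij}^2$. Averaging over $I$ and using $16/e^2>2$ completes the proof. ∎

## APPENDIX I
## UNIFORM CONTROL OF THE LARGE VALUES

The conventions of Section III-A remain in force in the appendixes. We write $C_\tau$ for constants depending only on $\tau$.

*Lemma 1:* Inequality (13) holds with probability at least $1-n^{-3}$.

*Proof:* Fix $\sigma^2=2^{-j}\in[\tau^2/(4\kappa),1]$ and put

$$\mathcal A=\{f\in\mathcal C:H(f)\le\sigma\},\qquad M=4\kappa\sigma^2/\tau\ge\tau,\qquad\eta=c_0\tau^2,$$

where $c_0$ is a small absolute constant. By (12), the elements of $\mathcal A$ are bounded by $M$.

*Step 1: Entropy.* We claim that, for any $2n$ points and any $t\in[\tau/2,2M]$, the set $\mathcal A$ has an $\eta t$-net for the maximum over these points whose log cardinality is at most

$$\mathcal H_t=C_\tau\kappa\sigma^2/t . \tag{21}$$

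Let $Q$ be the average of $P$ and the empirical measure of the points. Let $\eta\tau/(8e)\le d\le M$, and let $\mathcal A'\subset\mathcal A$ have diameter at most $2d$ in $\mathbb L_q(Q)$.

A difference $u$ of two elements of $\mathcal A'$ belongs to $\mathcal C+\mathcal C$. It satisfies $H(u)\le2\sigma$ and $P|u|^q\le2(2d)^q$. Splitting at $|u|=2ed$, and using $e^{-q}=1/n$ and $d/n\le4\sigma^2/\tau$, we get

$$\|u\|^2\le4\sigma^2\max\{1,2ed/\tau\}+\frac{8e^2d^2}n\le C_\tau\sigma^2d .$$

By (A), the set $\mathcal A'$ can therefore be split into at most $\exp(C_\tau\kappa\sigma^2/d)$ sets of diameter at most $d$.

Start with $\mathcal A$ and apply this with $d=M,M/2,\ldots$, stopping at the first $d\le\eta t/(2e)$. The logarithms of the numbers of pieces sum geometrically to at most (21). Each of the $2n$ points has $Q$-mass at least $1/(4n)$, and $(4n)^{1/q}\le2e$. Each final piece thus has diameter at most $\eta t$ on these points, which proves the claim.

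*Step 2: Level Sets.* Define

$$W_t=\sup_{f\in\mathcal A}\left\{(1-\eta)P_n\big(f>(1+\eta)t\big)-(1+\eta)P\big(f>(1-\eta)t\big)\right\},$$

and define $W_t'$ by exchanging $P_n$ and $P$. We claim that

$$\boldsymbol Ee^{2\eta nW_t}\le e^{\mathcal H_t},\qquad\boldsymbol Ee^{2\eta nW'_t}\le e^{\mathcal H_t}. \tag{22}$$

By Jensen's inequality, it suffices to prove this with $P$ replaced by the empirical measure of an independent sample $X_1',\ldots,X_n'$. Condition on the unordered pairs $\{X_i,X_i'\}$ and take the net of Step 1.

For an element $u$ of the net, put $I_i=\mathbb 1\{u(X_i)>t\}$ and $I_i'=\mathbb 1\{u(X_i')>t\}$. The modified $nW_t$ is at most the maximum over the net of

$$\sum_i\{(I_i-I_i')-\eta(I_i+I_i')\}.$$

The orders within the pairs are independent and uniform, and

$$\cosh\big(2\eta(I_i-I_i')\big)\,e^{-2\eta^2(I_i+I_i')}\le1 .$$

Summing over the net proves the first bound in (22). The second follows in the same way.

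*Step 3: Integration.* Let $L\subset[\tau/2,2M]$ be an interval. By (22) and Jensen's inequality, the average of $2\eta nW_t-\mathcal H_t$ over $L$ has exponential moment at most $1$. Hence, with probability at least $1-n^{-5}$,

$$\int_LW_t\,dt\le\frac{\int_L\mathcal H_t\,dt+10M\log n}{2\eta n}\le C_\tau\sigma^2\,\frac{\kappa\log n}n\le C_\tau\delta\sigma^2 .$$

The same holds for $W_t'$. Use $L=[\tau/(1+\eta),2M]$ for $W_t$ and $L=[\tau/(1-\eta),2M]$ for $W_t'$. Write $\vartheta=(1-\eta)/(1+\eta)$ and $F(y)=P(f-y)_+$. We obtain, for all $f\in\mathcal A$,

$$\vartheta^2F(\tau/\vartheta)-C_\tau\delta\sigma^2\le P_n(f-\tau)_+\le\vartheta^{-2}F(\vartheta\tau)+C_\tau\delta\sigma^2 .$$

By (10), $F(\tau)\le\sigma^2/(2\tau)$. On $[\tau/2,\infty)$, the function $F$ is Lipschitz with constant $P(|f|\ge\tau/2)\le4\sigma^2/\tau^2$. Consequently,

$$\left|\nu_n\big((f-\tau)_+\big)\right|\le C\eta\sigma^2/\tau+C_\tau\delta\sigma^2\le\tau\sigma^2/4,$$

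provided that first $c_0$ and then $\delta$ are chosen small enough. As $\mathcal A$ is symmetric, $|\nu_n(f-[f])|\le\tau\sigma^2/2$ on $\mathcal A$.

*Step 4: All Scales.* There are at most $n$ values of $\sigma$, so the total exceptional probability is at most $2n^{-4}\le n^{-3}$. If $H(f)^2\le\tau^2/(4\kappa)$, then $f=[f]$ by (12). Outside the exceptional event we therefore have

$$|\nu_n(f-[f])|\le\tau H(f)^2\qquad\text{whenever }f\in\mathcal C,\ H(f)\le1 .$$

If $H(f)>1$, choose $\lambda\in(0,1)$ with $H(\lambda f)=1$. Then $|\nu_n(\lambda f)|\le3\tau$, and convexity gives $1/\lambda\le H(f)^2$. Thus $|\nu_n(f)|\le3\tau H(f)^2$. Since $|\nu_n([f])|\le2\tau$, inequality (13) follows. ∎

## APPENDIX II
## PROJECTION OF THE EMPIRICAL PROCESS

Let $V\subset\mathcal C$ be a linear space with orthonormal basis $1,\psi_1,\ldots,\psi_D$ in $\mathbb L_2(P)$. Put $g=\sum_j\nu_n(\psi_j)\psi_j$, so that $\nu_n(f)=P(gf)$ for $f\in V$.

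*Lemma 2:*

i) We have $\|g\|^2\le4\kappa$, $\boldsymbol E\|g\|^2=D/n$, and $(\boldsymbol E\|g\|)^2\ge(D-3)/n$.

ii) There is a random variable $\xi\ge0$ with $\boldsymbol E\xi\le\tau$ such that, for all $f\in V$,

$$|\nu_n(f)|\le\|g\|H(f)+\xi H(f)^2 .$$

iii) If $V=V_m$, then $2\boldsymbol E\Phi_m(g)\le(1+C\tau)D/n+\tau\beta_m$.

*Proof:* We may assume $D\ge1$. Put $G_z=\sum_j\psi_j(z)\psi_j$ and $v(z)=G_z(z)=\|G_z\|^2$. Then $Pv=D$, $PG_z=0$, and $g(z)=P_nG_z$. By (4), $v\le4\kappa$ and $|G_z|\le4\kappa$.

The first two statements of i) follow at once. Expanding the fourth moment gives

$$n^2\boldsymbol E\|g\|^4\le D^2+2D+4\kappa D/n\le D(D+3).$$

Hölder's inequality then yields

$$(\boldsymbol E\|g\|)^2\ge\frac{(\boldsymbol E\|g\|^2)^3}{\boldsymbol E\|g\|^4}\ge\frac{D^2}{n(D+3)}\ge\frac{D-3}n .$$

For ii), inequality (10) gives $|P(g[f])|\le\|g\|H(f)$. By (10) and (12), $|P(g(f-[f]))|\le\xi H(f)^2$, where

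$$\xi=\frac\tau2+\frac{4\kappa}\tau P\left(|g|\mathbb 1\{|g|>\tau^2\}\right).$$

For each $z$, Bernstein's inequality gives

$$\boldsymbol P\{|g(z)|>\tau^2\}\le2e^{-n\tau^4/(16\kappa)}\le2n^{-\tau^4/(16\delta)}.$$

As $|g|\le4\kappa\le n$, Fubini's theorem gives $\boldsymbol E\xi\le\tau$ when $\delta$ is small.

For iii), the inequality $\phi(u)\le e^{|u|}u^2/2$ implies

$$\boldsymbol E\phi(g(z))=\left(Pe^{G_z/n}\right)^n-1\le\exp\left(e^{4\kappa/n}\frac{v(z)}{2n}\right)-1\le(1+\tau)\frac{v(z)}{2n}.$$

For $u\ge\tau$ we have $e^u\le2e\,\phi(u)/\tau^2$. Splitting at $b_m=\tau$ therefore gives

$$\int\bar s_mv\,d\mu=P(e^{b_m}v)\le e^\tau D+C\kappa\beta_m/\tau^2 .$$

The last two displays prove iii) when $\delta$ is small. ∎

## APPENDIX III
## THE HUBER FUNCTIONAL IN A MISSPECIFIED MODEL

*Lemma 3:* For every $m$ and every $f\in V_m$,

$$H(f)^2\le2\Phi_m(f)+C\sqrt\tau\,\big(\Phi_m(f)+\beta_m\big).$$

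*Proof:* Write $b=b_m$ and $B=\{b<-\sqrt\tau\}$. Outside $B$,

$$\chi(f)\le2e^\tau\phi(f)\le2e^{\tau+\sqrt\tau}e^b\phi(f).$$

This region contributes at most $2e^{\tau+\sqrt\tau}\Phi_m(f)$ to $H(f)^2$.

Since $\phi(u)\ge\min\{u^2,|u|\}/e$, we have $|u|\le e\phi(u)/\sqrt\tau$ whenever $|u|\ge\sqrt\tau$. On $B$, it follows that

$$|b|\le\frac{e\phi(b)}{\sqrt\tau},\qquad|b+f|\le|b|+\frac{e\phi(b+f)}{\sqrt\tau}.$$

Using $\chi(f)\le2\tau|f|$ and (2), we obtain

$$P(\chi(f)\mathbb 1_B)\le2e\sqrt\tau\,\big(3\beta_m+\Phi_m(f)\big).$$

Adding the two contributions proves the lemma. ∎
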